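# A short convergence proof for the preconditioned Gauss–Seidel method for H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex H-matrix with unit diagonal and nonzero first superdiagonal. Liu, Chen and Cai (2008) showed that the Gauss–Seidel splitting of $(I+S_\alpha)A$ is a convergent H-splitting whenever each $\alpha_i\ge0$ is below an explicit bound $\alpha_i'>1$. They gave a companion theorem for a preconditioner $I+K_\beta$ built from a nonzero first subdiagonal. We prove both theorems, on the full parameter ranges, from one observation: for either preconditioner $P$, each weighted absolute row sum of $I-PA$ is a convex function of a single parameter, so it need only be checked at the ends of the range. The proof is self-contained, does not divide the range into cases, and uses no theorem on M-matrices or H-splittings.

*Keywords:* H-matrix; Preconditioner; Gauss–Seidel method; H-splitting; Convexity

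## 1. Introduction

Let $A=(a_{i,j})$ be a complex matrix of order $n\ge2$ with unit diagonal. To solve

$$Ax=b, \tag{1}$$

one may choose a preconditioner $P$ and a splitting $PA=M-N$ with $M$ nonsingular, and iterate

$$x^{m+1}=M^{-1}Nx^m+M^{-1}Pb,\qquad m=0,1,2,\ldots. \tag{2}$$

We study $P=I+S_\alpha$ and $P=I+K_\beta$, where

$$(S_\alpha)_{i,i+1}=-\alpha_i a_{i,i+1}\quad(1\le i<n),\qquad (K_\beta)_{i,i-1}=-\beta_{i-1}a_{i,i-1}\quad(1<i\le n),$$

and all other entries of $S_\alpha$ and $K_\beta$ are zero.

The first preconditioner, with every $\alpha_i=1$, is due to Gunawardena et al. [1]. Kohno et al. [2] introduced the parameters for diagonally dominant Z-matrices. Related results for H-matrices appear in [3–5], and comparison theorems for many preconditioners of this kind are collected in [6].

Liu, Chen and Cai [7, Theorems 3.1 and 3.2] gave explicit parameter ranges in which the two methods converge for H-matrices. Their proof, the closest to ours that we know, estimates $\langle M\rangle-|N|$ separately for parameters at most $1$ and greater than $1$, and then repeats the calculation for the second preconditioner. It concludes with Fan's criterion for M-matrices [8] and the Frommer–Szyld theorem on H-splittings [9].

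In this paper we work with $I-PA$ instead of the splitting, and show that it has norm less than $1$. By convexity, one estimate at the endpoint of the parameter range is enough, and it serves both preconditioners. The remaining conclusions follow from the fact that an induced norm bounds the spectral radius.

The theorems and their bounds belong to [7], and our endpoint estimate is the triangle inequality used there for parameters greater than $1$. Lemma 2.1 below is a weighted form of the classical convergence argument for diagonally dominant matrices (see [10,11], and [12] for a recent variant), combined with the easy half of Fan's criterion. Our contribution is the reduction to $I-PA$ and the use of convexity.

## 2. Preliminaries

Write $A=I-L-U$ with $L$ strictly lower and $U$ strictly upper triangular. Then $(I+S_\alpha)A=M_\alpha-N_\alpha$ and $(I+K_\beta)A=M_\beta-N_\beta$, where

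$$M_\alpha=I-L-S_\alpha L,\qquad N_\alpha=U-S_\alpha+S_\alpha U, \tag{3}$$

$$M_\beta=I-L+K_\beta-K_\beta L,\qquad N_\beta=U+K_\beta U. \tag{4}$$

Absolute values and inequalities of matrices and vectors are taken entrywise, and $\rho$ denotes the spectral radius.

**Definition 2.1** ([10]). A real matrix is an *M-matrix* if it equals $sI-G$ with $G\ge0$ and $\rho(G)<s$. The *comparison matrix* $\langle X\rangle$ has diagonal entries $|x_{i,i}|$ and off-diagonal entries $-|x_{i,j}|$. If $\langle X\rangle$ is an M-matrix, $X$ is an *H-matrix*.

**Definition 2.2** ([9]). An *H-splitting* is a splitting $M-N$ for which $\langle M\rangle-|N|$ is an M-matrix.

For a vector $u>0$, put

$$\|X\|_u=\max_i\frac1{u_i}\sum_j|x_{i,j}|u_j.$$

This is the maximum row sum norm of $D^{-1}XD$ with $D=\operatorname{diag}(u)$. Hence $\rho(X)\le\|X\|_u$.

**Lemma 2.1.** *Let $u>0$ and $q=\|I-PA\|_u<1$. Let $PA=M-N$, where $I-M$ and $N$ are never both nonzero in the same position. Then $M$ is nonsingular, $\rho(M^{-1}N)\le q$, the splitting is an H-splitting, and (2) converges to the unique solution of (1) for every $x^0$.*

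**Proof.** Put $E=I-M$, so that $|E|+|N|=|I-PA|$. Since $\rho(E)\le q<1$, the matrix $M$ is nonsingular. If $M^{-1}Nx=\lambda x$ with $x\ne0$, then $(\lambda E+N)x=\lambda x$, and so

$$|\lambda|\le\|\lambda E+N\|_u\le q\max\{1,|\lambda|\}.$$

As $q<1$, this forces $|\lambda|\le q$. It follows that $M^{-1}PA=I-M^{-1}N$ is nonsingular, hence so is $A$, and (2) converges to its fixed point $A^{-1}b$.

Next, $Z=\langle M\rangle-|N|\ge I-|E|-|N|$, so $Zu>0$. With $s=\max_i z_{i,i}$, the matrix $G=sI-Z$ satisfies $G\ge0$ and $Gu<su$. Thus $\rho(G)\le\|G\|_u<s$, and $Z$ is an M-matrix. □

The second lemma describes a row of $I-PA$ when $P$ subtracts $t\,a_{i,k}$ times row $k$ of $A$ from row $i$. Here $\delta_{i,j}$ is the Kronecker symbol.

**Lemma 2.2.** *Let $A$ have unit diagonal, and let $u>0$ satisfy $\langle A\rangle u>0$. For $i\ne k$ with $a_{i,k}\ne0$, set*

$$\tau_{i,k}=\frac{u_i-\sum_{j\ne i,k}|a_{i,j}|u_j+|a_{i,k}|u_k}{|a_{i,k}|\sum_{j}|a_{k,j}|u_j},\qquad f(t)=\sum_j\bigl|\delta_{i,j}-a_{i,j}+t\,a_{i,k}a_{k,j}\bigr|\,u_j.$$

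*Then $\tau_{i,k}>1$, and $f(t)<u_i$ for $0\le t<\tau_{i,k}$.*

**Proof.** Write $\tau=\tau_{i,k}$. Row $i$ of $\langle A\rangle u>0$ says that the numerator of $\tau$ exceeds $2|a_{i,k}|u_k$. Row $k$ says that the denominator is less than $2|a_{i,k}|u_k$. So $\tau>1$.

The term $j=k$ of $f(\tau)$ is therefore $(\tau-1)|a_{i,k}|u_k$. Applying the triangle inequality to the other terms, and using $a_{i,i}=a_{k,k}=1$, we get

$$f(\tau)\le\sum_{j\ne i,k}|a_{i,j}|u_j-|a_{i,k}|u_k+\tau|a_{i,k}|\sum_j|a_{k,j}|u_j=u_i,$$

where the equality is the definition of $\tau$. Also $f(0)=\sum_{j\ne i}|a_{i,j}|u_j<u_i$. Finally, $f$ is convex, being a sum of moduli of affine functions. Hence, for $0\le t<\tau$,

$$f(t)\le(1-t/\tau)f(0)+(t/\tau)f(\tau)<u_i.\qquad\square$$

## 3. Convergence results

**Theorem 3.1** ([7, Theorem 3.1]). *Suppose that $A$ is an H-matrix with unit diagonal, that $u>0$ satisfies $\langle A\rangle u>0$, and that $a_{i,i+1}\ne0$ for $1\le i<n$. Then*

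$$\alpha_i'=\frac{u_i-\sum_{j<i}|a_{i,j}|u_j-\sum_{j>i+1}|a_{i,j}|u_j+|a_{i,i+1}|u_{i+1}}{|a_{i,i+1}|\sum_{j}|a_{i+1,j}|u_j}>1\qquad(1\le i<n).$$

*If $0\le\alpha_i<\alpha_i'$ for all these $i$, then (3) is an H-splitting, $\rho(M_\alpha^{-1}N_\alpha)<1$, and the iteration (2) with $P=I+S_\alpha$ converges to the solution of (1).*

**Proof.** For $i<n$, apply Lemma 2.2 with $k=i+1$ and $t=\alpha_i$. It gives $\alpha_i'=\tau_{i,i+1}>1$ and $(|I-PA|u)_i=f(\alpha_i)<u_i$. Row $n$ of $A$ is unchanged by $P$, so $(|I-PA|u)_n=\sum_{j\ne n}|a_{n,j}|u_j<u_n$. Thus $\|I-PA\|_u<1$. Since $I-M_\alpha$ is lower triangular and $N_\alpha$ is strictly upper triangular, Lemma 2.1 applies. □

**Theorem 3.2** ([7, Theorem 3.2]). *Suppose that $A$ is an H-matrix with unit diagonal, that $v>0$ satisfies $\langle A\rangle v>0$, and that $a_{i,i-1}\ne0$ for $1<i\le n$. Then*

$$\beta_i'=\frac{v_i-\sum_{j<i-1}|a_{i,j}|v_j-\sum_{j>i}|a_{i,j}|v_j+|a_{i,i-1}|v_{i-1}}{|a_{i,i-1}|\sum_{j}|a_{i-1,j}|v_j}>1\qquad(1<i\le n).$$

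*If $0\le\beta_{i-1}<\beta_i'$ for all these $i$, then (4) is an H-splitting, $\rho(M_\beta^{-1}N_\beta)<1$, and the iteration (2) with $P=I+K_\beta$ converges to the solution of (1).*

**Proof.** For $i>1$, apply Lemma 2.2 with $u=v$, $k=i-1$ and $t=\beta_{i-1}$. Row $1$ is unchanged by $P$. As before, $\beta_i'=\tau_{i,i-1}>1$ and $\|I-PA\|_v<1$. Since $I-M_\beta$ is strictly lower triangular and $N_\beta$ is upper triangular, Lemma 2.1 applies. □

**Remark 3.1.** The range in Theorem 3.2 is printed in [7] as $0\le\beta_i<\beta_i'$. This is an indexing slip. The parameter in row $i$ is $\beta_{i-1}$, and inequality (15) of [7] compares it with the bound for row $i$, as we do. Read literally, the printed condition leaves $\beta_1$ unrestricted, and the H-splitting claim then fails: for $n=2$, $a_{1,2}=a_{2,1}=-1/2$ and $\beta_1=4$, the matrix $\langle M_\beta\rangle-|N_\beta|$ has a zero diagonal entry.

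**Remark 3.2.** Under the hypotheses of either theorem, Lemma 2.1 also bounds the convergence factor by the weighted norm of $I-PA$. Applied with $N=0$, it shows that $PA$ is an H-matrix. Moreover, Lemma 2.2 does not require $k=i\pm1$. The same proof therefore covers any $P$ with unit diagonal whose $i$th row has at most one nonzero off-diagonal entry, of the form $-t_i a_{i,k(i)}$ with $0\le t_i<\tau_{i,k(i)}$, together with either the Jacobi or the Gauss–Seidel splitting of $PA$.
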